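# Projected Langevin Sampling on Nonconvex Safe Sets: Convergence in the Plane and for Small Slopes, and a Lipschitz Counterexample in Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion planners often enforce safety by projecting each sampling step onto a nonconvex safe set. This guarantees feasibility, but the usual proofs that it gives the intended distribution need convexity or a curvature bound. We study the small-step limit without either assumption, for bounded continuous drifts. The projected sampler converges to the normally reflected diffusion on every compact Lipschitz domain in the plane. In every dimension, it converges on compact domains whose boundary is locally a graph of slope less than $1/\sqrt3$. In both cases, if the interior is connected, the invariant law of projected Langevin sampling converges in total variation to the conditioned target. Finite-time convergence also tolerates a singular set of codimension two, provided the sampler starts outside it. It therefore covers all compact semialgebraic sets that are the closure of their interior. Some slope restriction is necessary: in every dimension $d\ge3$ we construct a Lipschitz domain on which the bias stays bounded away from zero along a sequence of step sizes tending to zero.

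## 1 Introduction

A pretrained diffusion model can be made to respect new constraints by replacing each iterate with its nearest safe point. The method needs no retraining and is used in constrained generation [2]. Zhang, Zhao, Papachristodoulou and Umenberger [1] apply it to planning. They interpret denoising as Langevin sampling and seek the safe distribution closest to the model in KL divergence. For constraints that every sample must satisfy, this is the model conditioned on the safe set.

Whether projection produces that distribution depends on the set. It does for convex sets [3, 4, 5] and for smooth nonconvex domains [6]. The classical convergence theory of the projection scheme assumes that a ball of fixed radius touches each boundary point from outside [7, 8]. A single box obstacle violates this assumption, and so can a continuously differentiable constraint. The natural class to consider is that of Lipschitz domains, on which reflected Brownian motion is well defined [11].

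A Lipschitz boundary is almost flat at almost every point, and projection onto a flat wall has the correct limit. One might expect the remaining rough part to be negligible. However, the projected chain is not reversible, so it need not distribute its boundary visits according to surface area. We identify two general situations in which the rough part is negligible, and construct one in which it changes the limit.

The contributions are as follows.

- We prove convergence on all planar Lipschitz domains, and in every dimension for local slopes below $1/\sqrt3$ (Theorem 4.1). No exterior ball or continuity of the normal is required.
- We obtain finite-time convergence on compact semialgebraic sets that are the closure of their interior, from every interior starting point (Corollary 4.2).
- We show that projected Langevin sampling can be asymptotically biased on a Lipschitz domain when $d\ge3$, even for the uniform target (Theorem 5.1).

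Thus the method is correct on all Lipschitz domains in dimension two, and in no higher dimension. The convergence results are asymptotic and give no rate.

## 2 Background

### 2.1 Projected Diffusion and Langevin Sampling

Let $\mathcal C\subset\mathbb R^d$, $d\ge2$, be compact and equal to the closure of its interior. Given a Brownian motion $W$, a bounded continuous drift $b(t,x)$ and a step size $\beta$, the projected sampler is

$$Y_{n+1}=X_n+\beta\, b(n\beta,X_n)+W_{(n+1)\beta}-W_{n\beta},\qquad X_{n+1}=\Pi_{\mathcal C}(Y_{n+1}).\tag{1}$$

Here $\Pi_{\mathcal C}$ returns a nearest point. This point is unique almost everywhere, so ties do not matter. We call $k_n=X_n-Y_n$ the *push*. It satisfies $|k_n|\le|Y_n-X_{n-1}|$.

A time-dependent drift describes a reverse diffusion. The *Langevin case* is $b=\frac12\nabla\log p$, with $p$ positive and $C^1$ near $\mathcal C$. The target is then $p_{\mathcal C}\propto p\,1_{\mathcal C}$. By Doeblin's condition, the Langevin chain has a unique invariant law $\pi_\beta$.

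### 2.2 Reflected Diffusions

A boundary point has *slope at most $L$* if, near it and in suitable orthonormal coordinates $y=(y',y_d)$, the set $\mathcal C$ is $\{y_d\ge\varphi(y')\}$ for an $L$-Lipschitz function $\varphi$. A *Lipschitz domain* has finite slope at every boundary point. On such a domain, normally reflected Brownian motion is a Feller diffusion with a transition density [11].

We also allow a closed exceptional set $\Sigma\subset\partial\mathcal C$ with finite Hausdorff measure $\mathcal H^{d-2}(\Sigma)$. The local reflected motions glue to the diffusion on $\mathcal C\setminus\Sigma$ with Dirichlet form $\frac12\int|\nabla u|^2$. Since $\Sigma$ has zero capacity, the constant function lies in the form domain, and the diffusion never reaches $\Sigma$.

The *reflected diffusion with drift $b$* is the Girsanov transform of this process. Its law at each positive time has a density. In the Langevin case it is reversible for $p_{\mathcal C}$, and it converges to $p_{\mathcal C}$ in total variation if the interior is connected. These are standard facts about Dirichlet forms [12].

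### 2.3 Discrete Control Barrier Functions

In [1], a sample is a trajectory $(x^0,\dots,x^{\mathcal T})$ subject to

$$h(x^{\tau+1})\ge(1-\alpha)h(x^\tau).$$

If the barrier $h$ is built from polynomials, maxima and minima, these inequalities define a semialgebraic set. It may have cusps and inward corners.

## 3 Problem Statement

We call (1) *consistent from $x$* if, with $X_0=x$, the process $(X_{\lfloor t/\beta\rfloor})_{t\ge0}$ converges in law to the reflected diffusion as $\beta\to0$, uniformly on bounded time intervals. We ask which safe sets have this property, and when $\pi_\beta\to p_{\mathcal C}$.

**Remark 1.** The drift and the projection are exact throughout. A failure of consistency is therefore a failure of the sampling rule itself.

## 4 Convergence of Projected Sampling

**Definition 4.1.** The set $\mathcal C$ is *admissible with exceptional set $\Sigma$* if $\Sigma\subset\partial\mathcal C$ is closed, $\mathcal H^{d-2}(\Sigma)<\infty$, and every point of $\partial\mathcal C\setminus\Sigma$ has

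- finite slope, when $d=2$;
- slope at most $L$ for some $L<1/\sqrt3$, when $d\ge3$.

Every compact $C^1$ domain is admissible with $\Sigma=\varnothing$.

**Theorem 4.1.** *Let $\mathcal C$ be admissible with exceptional set $\Sigma$, and let $X_0=x\in\mathcal C\setminus\Sigma$.*

*(a) For every bounded continuous drift, (1) is consistent from $x$. At each fixed time $t>0$, the laws converge in total variation.*

*(b) In the Langevin case with connected interior,*
$$\lim_{t\to\infty}\ \lim_{\beta\to0}\ \mathrm{TV}\big(\mathrm{Law}(X_{\lfloor t/\beta\rfloor}),\,p_{\mathcal C}\big)=0.$$

*(c) In the setting of (b), if $\Sigma=\varnothing$, then $\mathrm{TV}(\pi_\beta,p_{\mathcal C})\to0$.*

The proof is in Appendices A–D. Its main step shows that a boundary set of small area receives little push, even when that set depends on $\beta$. For small slopes, we use the Rellich identity to construct a harmonic function that increases along every possible push. In the plane, a conformal map reduces the problem to jumps from a straight line, where an explicit analytic function serves the same purpose.

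**Corollary 4.2.** *Parts (a) and (b) hold from every interior point of a compact semialgebraic set that is the closure of its interior.*

*Proof.* By semialgebraic stratification, the boundary is a $C^1$ hypersurface outside a compact semialgebraic set $\Sigma$ of dimension at most $d-2$. Such a set has finite $\mathcal H^{d-2}$ measure. Near any other boundary point, $\mathcal C$ occupies exactly one side of the hypersurface. ∎

## 5 Failure on a Lipschitz Safe Set

**Theorem 5.1.** *For every $d\ge3$ there are a compact Lipschitz domain $\mathcal C\subset\mathbb R^d$ with connected interior, step sizes $\beta_j\to0$, and constants $c,t_0>0$ with the following property. Let $b=0$, let $\mathsf U$ be uniform on $\mathcal C$, and let $\mu_n$ be the law of $X_n$ at step size $\beta_j$. For every $j$, every initial law and every $n$,*

$$\mathrm{TV}(\mu_n,\mathsf U)+\mathrm{TV}(\mu_{n+\lceil t_0/\beta_j\rceil},\mathsf U)\ge c.\tag{2}$$

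*In particular, $\mathrm{TV}(\pi_{\beta_j},\mathsf U)\ge c/2$, and the sampler is not consistent from any starting point.*

The proof is in Appendix E. A wall with asymmetric teeth of size $\sqrt\beta$ drives the projected chain sideways. Two such walls form a groove that draws the chain toward its bottom. In three dimensions the groove can be inclined so that both walls are graphs in one common direction. Grooves of very small total area can still capture the chain almost as soon as it reaches the boundary. A single domain therefore has room for grooves tuned to infinitely many step sizes.

## 6 Related Work

**Projected Langevin Sampling.** Quantitative guarantees on convex sets were obtained by Bubeck, Eldan and Lehec [3], Lamperski [4] and Lehec [5]. The recent paper [6] gives Wasserstein bounds on bounded, connected, smooth nonconvex domains. Theorem 4.1 covers rougher sets, but without rates.

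**Approximation of Reflected Processes.** Saisho [7] and Słomiński [8] work under a uniform exterior ball condition. Kang and Williams [9] prove an invariance principle for piecewise smooth domains, which identifies the limit when uniqueness is known. Burdzy and Chen [10] treat much rougher domains using lattice walks and conditioning in place of nearest-point projection. We know of no earlier convergence theorem for (1) on the Lipschitz classes of Theorem 4.1, and of no earlier Lipschitz counterexample.

**Boundary Estimates and Oblique Reflection.** The use of Rellich identities on Lipschitz domains follows Jerison and Kenig [13] and Verchota [14]. See [15] for oblique derivative problems. Our majorant series is a version of the Rubio de Francia iteration. Conformal methods for oblique reflection appear in [19], and taking powers of an analytic function with positive real part is a classical device for conjugate functions. The groove uses the attraction to a wedge tip found by Varadhan and Williams [20]. There the oblique reflection is prescribed, whereas here it is produced by nearest-point projection.

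## 7 Conclusions

Projected Langevin sampling has the intended small-step limit on planar Lipschitz domains and on domains of local slope below $1/\sqrt3$. Lipschitz regularity alone does not suffice in dimension three or higher. We do not claim that $1/\sqrt3$ is optimal, and the counterexample concerns a sequence of step sizes. Convergence of invariant laws in the presence of an exceptional set is not proved here.

---

## Appendix A. Estimates on an Epigraph

In Appendices A–C we take $b=0$ and work on the unbounded model $\mathcal C=\{H\ge0\}$, where $H(y)=y_d-\varphi(y')$ and $\varphi$ is $L$-Lipschitz. Put $\delta=\sqrt\beta$. Constants $c,C>0$ may change between lines and do not depend on $\beta$. Within a step, the *interpolated path* is $X_n+W_t-W_{n\beta}$.

**Lemma A.1.** *Every push satisfies $|k'|\le Lk_d$. For a ball $B$ and $T<\infty$, the expected time spent within distance $\varepsilon$ of $\partial\mathcal C$, before time $T$ and before leaving $B$, is at most $C_{B,T}\,\varepsilon$ for all small $\varepsilon\ge\delta$.*

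*Proof.* At a nearest point $z$, the set contains $z+\{v:v_d\ge L|v'|\}$. Minimality gives $k\cdot v\ge0$ on this cone, which is the first assertion.

Let $\tau$ be the exit step from the concentric ball with radius larger by 2, capped at time $T+1$. The last coordinate of $X_n-\sum_{i\le n}k_i$ is a martingale. The overshoot is at most twice the largest noise increment. Hence $\mathbb E\sum_{n\le\tau}|k_n|\le C_{B,T}$.

Let $m=\lceil\varepsilon^2/\beta\rceil$, and suppose $X_n\in B$ is within $\varepsilon$ of the boundary. With conditional probability at least $c$, the next $m$ noise increments have partial sums $O(\varepsilon)$ and would carry $X_n$ to distance at least $\varepsilon$ from $\mathcal C$. On this event, the pushes up to step $(n+m)\wedge\tau$ have total length at least $\varepsilon$. Summing over $n$ counts each push at most $m$ times. The expected time is thus at most $C_{B,T}\,m\beta/\varepsilon$. ∎

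## Appendix B. Slopes below $1/\sqrt3$

Assume $0<L<1/\sqrt3$ and that $\varphi$ is periodic. Any local chart extends to such a model with the same $L$. Unless indicated otherwise, $\|\cdot\|_2$ is taken over one period.

The sum $P$ of the pushes over any range of steps satisfies $|P'|\le LP_d$. The last push ends on $\{H=0\}$, so

$$(1-L^2)P_d\le2\operatorname{osc}W,\tag{3}$$

where the oscillation is over that range. Thus the chains are tight with continuous limits, and their expected total push is bounded on bounded time intervals.

### B.1 An $L^2$ bound for the pushes

**Lemma B.1.** *There is $A=A(d,L)$ with the following property. Let $G\ge0$ be bounded, periodic and upper semicontinuous, and put $G_*(z)=\inf_{|x'-z'|\le A\delta}G(x')$. If $H(X_0)\ge a>0$, then for small $\beta$,*

$$\mathbb E\sum_{n\beta\le T}|k_n|\,G_*(X_n)\le C_{a,T}\|G\|_2 .$$

*Proof.* By approximation from above, assume $G$ is smooth and positive. Put $\ell=A\delta$. Choose a smooth periodic $L$-Lipschitz function $\psi$ with $\varphi-3\ell\le\psi\le\varphi-2\ell$, and let $\Omega=\{y_d>\psi(y')\}$.

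*Step 1: harmonic functions with prescribed vertical derivative.* Given smooth periodic data $g$ on $\partial\Omega$, let $v_g$ be its bounded harmonic extension. It converges exponentially to a constant $m$ as $y_d\to\infty$. The function

$$u_g(y)=my_d-\int_{y_d}^\infty\big(v_g(y',s)-m\big)\,ds$$

is harmonic and periodic, and $\partial_du_g=v_g$.

The field $|\nabla u_g|^2e_d-2v_g\nabla u_g$ is divergence free. Comparing its flux through the graph with its flux at infinity gives

$$\int\big(|\nabla'u_g|^2-g^2+2g\,\nabla\psi\cdot\nabla'u_g\big)\,dy'=-\int m^2\,dy'\le0.$$

Therefore, on $\partial\Omega$,

$$\|\nabla'u_g\|_2\le\big(L+\sqrt{1+L^2}\big)\|g\|_2.\tag{4}$$

At distance at least $\rho$ from $\partial\Omega$ we also have

$$|\nabla u_g|\le C_\rho\|g\|_2.\tag{5}$$

Indeed, $1_\Omega\nabla u_g$ is bounded and vanishes below the graph. Its divergence and curl are measures on the graph with mass at most $C\|g\|_2$ per period. It is recovered from them by convolution with the gradient of the periodic fundamental solution, which is bounded away from its pole.

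*Step 2: a function that increases along every push.* The condition $L<1/\sqrt3$ is equivalent to $L(L+\sqrt{1+L^2})<1$. Choose $L'>L$ and $q$ with $L'(L+\sqrt{1+L^2})<q<1$. Starting from $g_0=G$, use (4) to choose smooth positive functions with

$$g_{i+1}\ge L'|\nabla'u_{g_i}|\ \text{ on }\partial\Omega,\qquad\|g_{i+1}\|_2\le q\|g_i\|_2.$$

By (5), $u=\sum_i u_{g_i}$ converges after normalizing additive constants. Each $|\nabla'u_{g_i}|$ is bounded and subharmonic. The maximum principle gives

$$v:=\partial_du\ge v_G+L'|\nabla'u|\quad\text{in }\Omega.\tag{6}$$

Let $\Gamma=\{e:|e'|\le\frac12(L+L')e_d\}$. By (6), $|\nabla u|\le Cv$, and $e\cdot\nabla u\ge c|e|v$ for $e\in\Gamma$. The height $H$ also increases along $\Gamma$. On $\{H\ge-\ell\}$, Harnack's inequality gives

$$v(y)\le Ce^{C|y-z|/\ell}\,v(z).\tag{7}$$

The constants in these bounds are independent of $A$.

*Step 3: one step of the chain.* We claim that, for $A$ large enough and all $x\in\mathcal C$,

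$$\mathbb E_xu(X_1)-u(x)\ge c\,\mathbb E_x\big[|k_1|v(X_1)\big].\tag{8}$$

Stop $x+W_t$ at time $\beta$, or earlier if $H$ reaches $-\ell$, and call its position $y$. Harmonicity gives $\mathbb Eu(y)=u(x)$.

If the level $-\ell$ was not reached, then $X_1=y+k_1$ with $|k_1|\le\ell$. By Step 2, $u(X_1)-u(y)\ge c|k_1|v(X_1)$.

Otherwise $Y_1=y+\zeta$, where $\zeta$ is conditionally a centered Gaussian with covariance at most $\beta I$. Fix a small constant $\eta$.

- If $|\zeta|\le\eta\ell$, then $c\ell\le|k_1|\le C\ell$ and $X_1-y=k_1+\zeta\in\Gamma$. Hence $u(X_1)-u(y)\ge c\ell v(y)$.
- For arbitrary $\zeta$, (7) bounds both $|u(X_1)-u(y)|$ and $|k_1|v(X_1)$ by $C\ell v(y)e^{C|\zeta|/\ell}$.

As $A\to\infty$, the event $|\zeta|>\eta\ell$ contributes $o(\ell v(y))$ to the conditional expectations. For a large fixed $A$, the conditional gain in $u$ is therefore at least $c\ell v(y)$. This proves (8).

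*Step 4: summation.* Let $N=\lfloor T/\beta\rfloor$. Since $u$ increases vertically, (5) and (3) give

$$\mathbb Eu(X_N)-u(X_0)\le\mathbb Eu(X_N+ae_d)-u(X_0)\le C_{a,T}\|G\|_2.$$

Seen from $z\in\partial\mathcal C$, the part of $\partial\Omega$ over the ball $|x'-z'|\le\ell$ has harmonic measure at least $c$. Thus $v(z)\ge v_G(z)\ge cG_*(z)$. Summing (8) finishes the proof. ∎

### B.2 Identification of the limit

Let $\mathbf n$ be the inward unit normal, defined almost everywhere.

**Lemma B.2.** *For a continuous vector field $V$ supported in a fixed ball,*

$$\limsup_{\beta\to0}\ \sup_{H(x)\ge a}\ \mathbb E_x\sum_{n\beta\le T}|V(X_n)\cdot k_n|\le C_{a,T}\|V\cdot\mathbf n\|_{L^2(\partial\mathcal C)}.$$

*Proof.* Fix $\theta>0$. A step from the boundary has expected push at least $c\delta$. By (3), the expected number of nonzero pushes is $O(1/\delta)$. Pushes shorter than $\theta\delta$ therefore contribute at most $C\theta\|V\|_\infty$.

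If a longer push has direction $e$ and ends at $z$, the open ball $B(z-\theta\delta e,\theta\delta)$ misses $\mathcal C$. Let $G(x')$ be the maximum of $|V(z)\cdot e|$ over all pairs with this ball property, $z\in\partial\mathcal C$ and $|z'-x'|\le A\delta$. Set $G(x')=0$ if there are none. This function is bounded and upper semicontinuous.

If $\varphi$ is differentiable at $x'$, the set rescaled by $1/\delta$ converges to a half-space. All directions in the maximum then converge to $\mathbf n$. By Rademacher's theorem and the reverse Fatou lemma,

$$\limsup_{\beta\to0}\|G\|_{L^2(\mathbb R^{d-1})}\le\|V\cdot\mathbf n\|_{L^2(\partial\mathcal C)}.$$

Apply Lemma B.1 to the periodization of $G$, and let $\theta\to0$. ∎

We use the following theorem [13, 14]. On a bounded Lipschitz domain with connected boundary, the gradient of a variational harmonic function with $L^2$ Neumann data has its nontangential maximal function in $L^2$. The gradient has nontangential limits almost everywhere, and their normal component equals the data.

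**Proposition B.3.** *If $X_0=x_\beta\to x\in\mathcal C$, the chain converges to reflected Brownian motion from $x$.*

*Proof.* Let $X$ be a subsequential limit. Let $D$ be the intersection of $\mathcal C$ with a large box. Let $\tau$ be the exit time from a ball well inside the box, with radius chosen so that $\tau$ is almost surely continuous at $X$.

For smooth $F$, solve $U-\frac12\Delta U=F$ in $D$ with zero Neumann data. Then $U$ is continuous on $D$ and smooth inside. Subtracting the $C^1$ Newtonian potential of $2(U-F)1_D$ leaves a harmonic function with bounded Neumann data.

Put $U^\varepsilon(y)=U(y+\varepsilon e_d)$, and let $\chi$ be a smooth cutoff supported inside the box and equal to one near the ball. The quoted theorem and dominated convergence give

$$\|\chi\,\mathbf n\cdot\nabla U^\varepsilon\|_{L^2(\partial\mathcal C)}\longrightarrow0\qquad(\varepsilon\to0).\tag{9}$$

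For fixed $\varepsilon$, apply Itô's formula between projections and Taylor's formula at projections. Up to the exit time,

$$U^\varepsilon(X_n)-\frac\beta2\sum_{i<n}\Delta U^\varepsilon(X_i)-\sum_{i\le n}\nabla U^\varepsilon(X_i)\cdot k_i$$

differs from a martingale by $o(1)$ in $L^1$. Here the Taylor error vanishes because $\sum|k_i|^2\le\max|k_i|\sum|k_i|$.

By Lemma A.1, for almost every $s$ the point $X_s$ is almost surely interior. Apply Lemma B.2 from such a time $s$, on the event $H(X_s)>a$. Let $\beta\to0$, then $\varepsilon\to0$ using (9), and then $a\to0$. This gives the martingale property from time $s$ for

$$U(X_{t\wedge\tau})-\int_0^{t\wedge\tau}(U-F)(X_r)\,dr.$$

Continuity extends it to every $s\ge0$. The functions $U$ form a core for the Feller generator of reflected Brownian motion in $D$, so this stopped martingale problem has a unique solution [16, Sections 4.4 and 4.6]. Enlarging the ball completes the proof. ∎

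## Appendix C. Arbitrary Slopes in the Plane

**Proposition C.1.** *For $d=2$, Proposition B.3 holds for every Lipschitz function $\varphi$.*

*Proof.* Let $\Phi$ map the interior of $\mathcal C$ conformally onto the upper half-plane, fixing infinity. We use two classical facts [18].

- The graph is a quasicircle, so $\Phi$ extends to a quasiconformal map of the plane. In particular, $|\Phi(y)-\Phi(z)|\le\eta(t)|\Phi(w)-\Phi(z)|$ whenever $|y-z|\le t|w-z|$, where $\eta(t)=C\max(t^C,t^{1/C})$.
- By the theorem of F. and M. Riesz, $\Phi$ maps boundary sets of zero length to sets of zero length.

*Step 1: blocks.* Whenever the interpolated path touches the boundary outside a block, start a new block. It consists of the rest of the current step and one further step. Between blocks, the path is a Brownian motion in the interior.

For a block starting at $z$, let $\Delta$ be the increment of $\Phi$ over the block, and put $m(z)=|\Phi(z+i\delta)-\Phi(z)|$. Conditionally on the past,

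$$\operatorname{Im}\Delta\ge0,\qquad\mathbb E|\Delta|^2\le Cm(z)^2,\qquad\mathbb E\operatorname{Im}\Delta\ge c\,m(z).\tag{10}$$

The first bound holds because $\Phi(z)$ is real. The second follows from the distortion bound and Gaussian tails. For the third, with probability at least $c$ the block ends within $3\delta$ of $z$ and at distance at least $c\delta$ from the boundary. The distortion bound then gives $\operatorname{Im}\Delta\ge cm(z)$.

Stop at time $T$ or on leaving a fixed ball, checking these conditions only between blocks. Sums below run over the blocks $(z_j,\Delta_j)$ before stopping. On the ball, $\sup m\to0$. Optional stopping for $\operatorname{Im}\Phi$ gives

$$c\,\mathbb E\sum m(z_j)\le C+\mathbb E\max|\Delta_j|\le C+\Big(C\sup m\cdot\mathbb E\sum m(z_j)\Big)^{1/2}.$$

Consequently,

$$\mathbb E\sum m(z_j)\le C,\qquad\mathbb E\sum|\Delta_j|^2\to0.\tag{11}$$

*Step 2: bad points occupy little length.* Fix $\varepsilon>0$. Call a boundary point $z$ in the ball *bad* if $|\mathbb E\operatorname{Re}\Delta|>\varepsilon m(z)$ for some value of the time remaining in the current step. Let $E\subset\mathbb R$ be the image under $\Phi$ of the boundary points at distance less than $\delta$ from a bad point.

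Suppose $z$ stays within $\delta$ of a fixed differentiability point as $\delta\to0$. Then $(\mathcal C-z)/\delta$ converges to a half-plane. The maps $(\Phi(z+\delta\,\cdot)-\Phi(z))/m(z)$ form a normal quasiconformal family. On the half-plane, each limit is conformal onto the upper half-plane and fixes $0$ and $\infty$, so it is linear there.

Projection onto a half-plane leaves the tangential coordinate unchanged. Dominated convergence therefore gives $\mathbb E\operatorname{Re}\Delta=o(m(z))$, so $z$ is eventually not bad. By Rademacher's theorem and the Riesz theorem, $|E|\to0$.

*Step 3: bad points contribute little.* If $E$ is nonempty, fix $0<\kappa\le1/4$ and define on the upper half-plane

$$\Psi(\zeta)=\frac i\pi\int_E\frac{dt}{\zeta-t},\qquad f=\Big(\frac\Psi{1+\Psi}\Big)^\kappa,\qquad u(\zeta)=\operatorname{Im}\int_i^\zeta f.$$

Both $\Psi$ and $\Psi/(1+\Psi)$ have positive real part. Using the Schwarz–Pick lemma for the last bound, we get

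$$|f|\le\min\Big\{1,\Big(\frac{|E|}{\operatorname{Im}\zeta}\Big)^\kappa\Big\},\qquad|\arg f|\le\frac{\pi\kappa}2,\qquad\Big|\frac{f'}f\Big|\le\frac\kappa{\operatorname{Im}\zeta}.\tag{12}$$

Thus $u$ is harmonic and 1-Lipschitz, and it tends to zero uniformly on bounded subsets of the closed half-plane.

For a block starting at $z$, write $a=\Phi(z)$, $m=m(z)$, $f_0=f(a+im)$ and $\rho=1+|\Delta|/m$. Join $a$ to $a+\Delta$ by going up to height $m\rho$, across, and down. At height $mq$ on this path, the hyperbolic distance $D$ from $a+im$ satisfies $e^D\le C\rho^2/q$. By (12),

$$|f/f_0-1|\le e^{\kappa D}-1\le C\kappa\rho^{1/2}q^{-1/4}.$$

Integrating along the path gives

$$\big|u(a+\Delta)-u(a)-\operatorname{Im}(f_0\Delta)\big|\le C\kappa|f_0|m\rho^2.$$

Together with (10) and (12), this shows that for a small fixed $\kappa$,

$$\mathbb E\big[u(a+\Delta)-u(a)\big]\ge c|f_0|m.$$

If $z$ is bad, $E$ contains an interval of length $cm$ with endpoint $a$. Then $\operatorname{Re}\Psi(a+im)\ge c$, and so $|f_0|\ge c$. Optional stopping for $u\circ\Phi$, with (11) controlling the last jump, yields

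$$\mathbb E\sum m(z_j)1_{\{z_j\text{ bad}\}}\to0.\tag{13}$$

*Step 4: convergence.* Split $\sum\operatorname{Re}\Delta_j$ into a martingale and its conditional means. The martingale vanishes uniformly in probability by (11). By (10), (11) and (13), the absolute conditional means have expected sum at most $C\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, the partial sums vanish uniformly in probability.

Delete the time inside blocks and reparametrize the rest by $\int|\Phi'|^2dt$. The image path becomes $\Xi=\Phi(x_\beta)+B+\sum\Delta_j$, where $B$ is a planar Brownian motion. The sum $\sum\operatorname{Im}\Delta_j$ is nondecreasing, keeps $\operatorname{Im}\Xi$ nonnegative, and jumps only from the real axis. It therefore differs from the one-dimensional Skorokhod regulator by at most $\max|\Delta_j|$. Hence $\Xi$ is uniformly close, in probability, to normally reflected Brownian motion in the half-plane.

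The original clock is $\int|(\Phi^{-1})'(\Xi)|^2ds$ plus the time inside blocks. Its contribution away from $\partial\mathcal C$ converges, and Lemma A.1 makes the remainder uniformly small. The limiting clock is continuous and strictly increasing. By conformal invariance of the Dirichlet integral, the time-changed preimage is reflected Brownian motion in $\mathcal C$. ∎

## Appendix D. Proof of Theorem 4.1

We allow starting points $x_\beta\to x\in\mathcal C\setminus\Sigma$.

*Localization.* First let $b=0$. Up to a fixed time, reflected Brownian motion stays in a compact subset of $\mathcal C\setminus\Sigma$ with probability arbitrarily close to one. For some $\rho>0$ and every $z$ near this subset, $\mathcal C$ agrees on $B(z,3\rho)$ with $\mathbb R^d$ or with a model from Appendix B or C.

The largest noise increment tends to zero in probability. Thus, with high probability, the chain agrees with the model chain until it leaves $B(z,\rho)$. Restart at successive exits from balls with independent radii uniform in $[\rho/2,\rho]$. These exit times are almost surely continuous at the limiting path, and only finitely many occur. Propositions B.3 and C.1 and the strong Markov property give convergence of the whole path.

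*Drift.* In any joint limit $(X,W)$, the increments of $X$ and $W$ agree on interior excursions, and $X$ spends zero time on the boundary. Hence $W$ is the Brownian part of $X$. The law of (1) with drift is obtained from the driftless law by the density

$$\exp\Big(\sum_n b(n\beta,X_n)\cdot(W_{(n+1)\beta}-W_{n\beta})-\frac\beta2\sum_n|b(n\beta,X_n)|^2\Big).$$

These densities are bounded in $L^2$. By convergence of stochastic integrals [17], they converge jointly with the path to the Girsanov density. This proves consistency.

*Total variation.* Fix $t>0$. The limit $X_t$ is almost surely interior. So for small $\varepsilon$, and then small $s$ and $\beta$, both processes are with high probability at distance at least $\varepsilon$ from the boundary at time $t-s$. From such a point, the remaining transition is within $o_s(1)$ in total variation of adding $N(0,sI)$, for all sufficiently small $\beta$. Gaussian convolution turns weak convergence into convergence in total variation. This proves (a), and ergodicity of the diffusion gives (b).

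*Invariant laws.* Suppose $\Sigma=\varnothing$ and $\pi_\beta\to\pi$ weakly along a subsequence. Let $P_t$ be the semigroup of the diffusion. Since (a) holds for all convergent starting points, stationarity gives $\pi_\beta\to\pi P_t$ in total variation for every $t>0$. Thus $\pi$ is invariant and equals $p_{\mathcal C}$. ∎

## Appendix E. Proof of Theorem 5.1

Throughout this appendix, $b=0$. We use the following continuity property. If closed sets converge in Hausdorff distance and starting points converge, then any fixed number of steps converges almost surely under common noise. This holds because the limiting nearest points are almost surely unique.

### E.1 A wall that drives the chain sideways

**Lemma E.1.** *There are a periodic Lipschitz function $\psi:\mathbb R\to[-D,0]$ and an integer $N$ with the following property. Run (1) with $\beta=1$ on $\{(a,y):y\ge\psi(a)\}$. From every point with $y\le0$, there is a stopping time $\tau\le N$ such that $\mathbb E(a_\tau-a_0)\ge10$.*

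*Proof.* Write $Q(x)=\mathbb P(N(0,1)>x)$. First project a one-dimensional Gaussian walk onto $\{0,1,3\}$. The transition probabilities between distinct points are

$$\begin{aligned}p_{01}&=Q(\tfrac12)-Q(2),&p_{03}&=Q(2),&p_{10}&=Q(\tfrac12),\\p_{31}&=Q(1)-Q(\tfrac52),&p_{30}&=Q(\tfrac52),&p_{13}&=Q(1).\end{aligned}$$

Up to a common factor, the stationary weights of the endpoints are

$$\omega_0=Q(\tfrac12)Q(1)+Q(1)Q(\tfrac52),\qquad\omega_3=Q(\tfrac12)Q(1)+Q(\tfrac12)Q(2).$$

Thus $\omega_3>\omega_0$.

Now project onto $S=\{0,1,3\}+(3+G)\mathbb Z$. As $G\to\infty$, the chain modulo the period converges to the three-state chain. With normalized weights, the stationary mean increment of the cluster index is $Q(G/2)(\omega_3-\omega_0+o(1))$. Fix $G\ge3$ for which this is positive. Since the chain modulo the period is finite and irreducible, its mean displacement in $n$ steps is $vn+O(1)$ with $v>0$.

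Next consider the planar comb

$$\mathcal K=\{y\ge0\}\cup\big(S\times[-D,0]\big),\qquad D>G.$$

A proposal $(a,y)$ with $y<-G$ projects to $(\Pi_Sa,\max(y,-D))$. Let $\tau$ be the first step whose proposal has $y\ge-G$, capped at $N$. It is a function of the initial height and the vertical noise only. Before $\tau$, the horizontal coordinate follows the chain on $S$. Every horizontal push is at most half a period. Therefore

$$\mathbb E(a_\tau-a_0)\ge v\,\mathbb E\tau-C,$$

with $C$ independent of $N$ and $D$.

From any height $y\le0$, the first proposal is below $-G-1$ with probability at least $c$. A centered Gaussian walk stays below its starting point for $n$ steps with probability at least $c/\sqrt n$. For fixed $N$, the probability of climbing from $-D$ to $-G$ within $N$ steps vanishes as $D\to\infty$. Hence $\mathbb E\tau\ge c\sqrt N$ for large $D$. Choose $N$, and then $D$, so that the mean displacement is at least 11.

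Finally, widen each vertical segment into a narrow triangle with its base on $\{y=0\}$. The result is a periodic Lipschitz epigraph. Keep $\tau$ as the same function of the initial height and the noise. Starting points with $y\le0$ form a compact set modulo the period. By the continuity property and dominated convergence, sufficiently narrow triangles give mean displacement at least 10. ∎

### E.2 A groove that holds the chain

Use coordinates $(u,w,z)$ on $\mathbb R^3$ and put $e=(1,0,1)/\sqrt2$. For small $\xi>0$, define

$$\mathbf n_\pm=\frac{(\xi,\mp1,0)}{\sqrt{1+\xi^2}},\qquad\mathbf a_\pm=-\frac{(1,\pm\xi,-1)}{\sqrt{2+\xi^2}},$$

$$\mathcal G=\{x:\mathbf n_\pm\cdot x\ge\psi(\mathbf a_\pm\cdot x)\text{ for both signs}\}.$$

We have $\mathbf a_\pm\perp\mathbf n_\pm$, $\mathbf a_\pm\perp e$ and $\mathbf n_\pm\cdot e>0$. Each wall is therefore a cylinder over the wall of Lemma E.1, and $\mathcal G$ is a Lipschitz epigraph in direction $e$. Moreover,

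$$\{|w|\le\xi u\}\subset\mathcal G\subset\{|w|\le\xi u+2D\}.$$

In this appendix, a *block* starts when the interpolated path touches a wall. Finish the current step. If the resulting point has $\mathbf n_\pm\cdot x\le0$ for that wall, continue for the stopping time of Lemma E.1. Crossings of levels of $u$ are checked only between blocks.

**Lemma E.2.** *Fix $\xi$ small enough, and run (1) on $\mathcal G$ with $\beta=1$. For large $R$, from any point with $u\le R/2$, the total push reaches $cR^{3/2}$ before $u$ reaches $R$, with probability at least $1/3$.*

*Proof.* Consider a block at a single wall, with displacement $\Delta$. Finishing the current step moves the chain by less than 4 in expectation. The block continues with probability at least $1/2$. Lemma E.1 gives

$$\mathbb E[\mathbf a_\pm\cdot\Delta]\ge1,\qquad\mathbb E|\Delta|^2\le C_0,$$

where $C_0$ is independent of $\xi$. The displacement along the cylinder axis has mean zero.

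Let $V=u^2-2w^2$, which is superharmonic. On the walls $w=\pm\xi u+O(1)$, so for small $\xi$ and $u\ge0$,

$$\nabla V\cdot\mathbf a_\pm\le-u+O(1),\qquad|\nabla V\cdot\mathbf n_\pm|\le6\xi u+O(1).$$

The other wall affects the block with probability at most $Ce^{-c\xi^2u^2}$. The mean increment of $V$ over a block is consequently at most

$$-u+6\sqrt{C_0}\,\xi u+O_\xi(1).$$

Fix $\xi$ small, and then $u_0$ large. For $u\ge u_0$ this increment is negative and $u^2/2\le V\le u^2$. Thus $V$, observed between blocks, is a supermartingale until $u\le u_0$. It is bounded below on $\mathcal G$. By optional stopping, the path reaches $u\le u_0$ before $u\ge R$ with probability at least $1/2-o(1)$.

At each such visit, use a block consisting of the rest of the current step and one more step. The groove has bounded width there, so this produces a push of length at least 1 with probability at least $c$. The expected value of $V$ afterwards is bounded. The probability of reaching $R$ before the next visit is therefore $O(R^{-2})$.

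With conditional probability $1-O(R^{-1/2})$, at least $R^{3/2}$ visits occur. A fixed fraction of them produce a unit push, with probability tending to one. ∎

### E.3 Sparse grooves capture the chain

Let $\mathcal H=\{u\ge0\}$. Adding a *groove of depth $\ell$ at $w_0$ with tooth size $\delta$* means taking the union with $\delta\mathcal G+(-\ell,w_0,0)$. For small $\delta$, the added part lies within $2\ell$ of the line $\{u=0,w=w_0\}$ and satisfies $|w-w_0|\le\ell$.

**Lemma E.3.** *Fix $a\in(0,1/100]$ and $\lambda,t_1>0$. Add to $\mathcal H$ grooves of depth $\ell=as$ and tooth size $\delta=\sqrt\beta$ at all $w_0\in s\mathbb Z$. Choose $s$ small enough, and then $\delta$ small enough. From every point with $u\le s$, with probability at least $0.9$, the total push exceeds 1 by time $t_1$ and before $w$ has moved by $\lambda$.*

*Proof.* Stop when the total push exceeds 1 or time $t_1$ is reached. With probability tending to one as $\delta\to0$, all steps before stopping have length $o(1)$. Distances in this proof refer to the coordinates $(u,w)$.

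Call a point *clear* if $0\le u\le s$ and it is at distance at least $s/4$ from $\{0\}\times s\mathbb Z$. From a clear point, consider the polygonal path that rises to $u=s$, moves across to the nearest groove, and descends its axis to distance $\ell/5$ from the tip.

Brownian motion follows a sufficiently thin tube around this path with a probability bounded below independently of $s$. Inside the tube, projections occur only against the initial flat wall, and they displace the path by at most the tube's diameter.

Now apply Lemma E.2 with $R=\ell/(2\delta)$. The resulting push is $c\delta R^{3/2}$, which tends to infinity. Thus there is $p_0=p_0(a)>0$ such that, from every clear point, the chain stops before moving distance $2s$ with probability at least $p_0$. Call this an attempt.

Initially, and after each failed attempt, wait for a clear point. The chain cannot leave the $s/4$-neighborhood of a groove without visiting one. From a height $u\in(s,4s)$ it moves freely until $u\le s$, with displacement equal to $s$ times a tight random variable. The displacement during any fixed number of attempts and waits is therefore $O(s)$ in probability.

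Choose the number $n$ of attempts so that $(1-p_0)^n<0.01$. We obtain $M=M(a)$ such that the chain stops before moving distance $Ms$ with probability at least $0.95$. Take $Ms<\lambda$.

It remains to exclude stopping by time alone. Divide $[0,t_1]$ into intervals of length about $(Ms)^2$. With high probability as $s\to0$, a fixed fraction have a $w$-increment of the noise larger than $3Ms$. If the chain stays within $Ms$ of its start, each such interval requires push at least $Ms$. The total is then at least $ct_1/(Ms)$, which exceeds 1 for small $s$. ∎

### E.4 The domain

Fix a small $r>0$, chosen below, with $\mathbb P(\sup_{t\le3r^2}|W_t|>1)\le0.01$. Put $t_0=2r^2$ and

$$S_r=\{0<u<r,\ |w|<1,\ |z|<1\}.$$

Let $\mathcal E$ be the event that $\sup_{t\le3r^2}|W_t|\le1$ and the total push by time $t_0$ exceeds 1.

*Construction.* Starting from $\mathcal H$, we add finitely many grooves at each stage $j\ge1$. Let $O$ be the union of the intervals $[w_0-\ell,w_0+\ell]$ of all earlier grooves. Inductively, $|O|\le0.2$. Choose $\lambda<1/2$ so that the $3\lambda$-neighborhood of $O$ has length at most $0.22$.

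A Brownian motion started uniformly in $S_r$ hits $\{u=0\}$ by time $r^2$ with probability at least $2Q(1)>0.31$. Given this, its $w$-coordinate at the hit has density at most $1/2$. So with probability at least $0.26$, it hits by time $r^2$ at a point with $|w|\le2$ and $\operatorname{dist}(w,O)\ge3\lambda$.

Apply Lemma E.3 with $a=2^{-j}/100$ and $t_1=r^2/2$, obtaining $s_j$ and $\delta_j$. Add its grooves at the points of $s_j\mathbb Z\cap[-3,3]$ at distance at least $\lambda$ from $O$. They occupy length at most $14a$, which preserves the induction. For $\beta_j=\delta_j^2$ and a uniform start in $S_r$, we get $\mathbb P(\mathcal E)\ge0.22$.

By the continuity property and Fatou's lemma, this probability remains at least $1/5$ under all sufficiently small Hausdorff perturbations of the set. Make all later grooves that small, and arrange that $\beta_j\to0$.

Let $\mathcal C^\infty$ be the closure of the union. Its constituents are epigraphs in direction $e$ with a common Lipschitz constant, so it is a Lipschitz epigraph with that constant. Define

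$$\mathcal C=\mathcal C^\infty\cap\{x:|x-(x\cdot e)e|\le10,\ x\cdot e\le20\}.$$

This is a cylinder with a Lipschitz floor lying strictly below a flat ceiling. It is a compact Lipschitz domain with connected interior.

On $\mathcal E$, a chain started in $S_r$ stays in the ball of radius 6 up to the step at which the total push exceeds 1. Until then, the chains on $\mathcal C$ and $\mathcal C^\infty$ agree. Hence, for a start drawn from $\mathsf U$ and every $j$,

$$\mathbb P(X_0\in S_r,\ \mathcal E)\ge c_1r.\tag{14}$$

*The bias.* Let $f(x)=\chi(x\cdot e)$, where $\chi$ is smooth and nondecreasing, equals the identity on $(-\infty,10]$, and is constant on $[20,\infty)$.

No projection decreases $f$. A push ending below the ceiling has $k\cdot e\ge0$, and $f$ is maximal on the ceiling. By Lemma A.1, a push inside the ball of radius 6 increases $f$ by at least $c_2|k|$. Each Gaussian step decreases its expectation by at most $C\beta$.

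With $N_j=\lceil t_0/\beta_j\rceil$, (14) gives

$$\mu_{n+N_j}(f)-\mu_n(f)\ge c_2\big(c_1r-\mathrm{TV}(\mu_n,\mathsf U)\big)-C_1r^2.$$

The left side is at most $\operatorname{osc}_{\mathcal C}f$ times the sum in (2). The constants $c_1,c_2,C_1$ do not depend on $r$ or on the placement of the grooves. Choosing $r<c_1c_2/(2C_1)$ proves (2).

Starting from $\pi_{\beta_j}$ gives the bound on the invariant laws. If the sampler were consistent from some point, the smoothing argument of Appendix D would give convergence in total variation at times $t$ and $t+t_0$. For large $t$, this contradicts (2).

For $d>3$, take $\mathcal C\times[0,1]^{d-3}$. This is a Lipschitz domain, and projection acts separately on its factors. Passing to the first marginal cannot increase total variation, so (2) persists. ∎
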